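# A Cube-Root Law for Nonnegative Low-Pass Filters in Constant-Step DPSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-pass filtering suppresses the noise of Differentially Private Stochastic Gradient Descent (DPSGD) at no privacy cost, and DP-PMLF (Xu et al. 2025) combines it with per-sample momentum. Its analysis divides the noise term by a gain whose size depends on assumed correlations between gradients. We determine how large such a gain can be. We consider $L$-smooth losses with curvature at least $-\ell$ and a constant step size $\eta$, and we measure the mean squared gradient norm over the second half of $T$ iterations.

In high dimension and for large $L\eta T$, no filter with a nonnegative impulse response has a worst-case gain above order $\min\{L\eta T,L/\ell\}^{1/3}$. This holds for every filter order and every per-sample momentum. A first-order filter attains this gain when the step size is small and clipping is inactive. At a fixed total noise variance, filtering therefore improves the convex rate from $T^{-1/2}$ to $T^{-3/5}$ and no further. On general smooth losses it gains at most a constant. Without clipping, the convex barrier also holds for signed, time-varying filters that preserve the mean.

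## 1 Introduction

DPSGD (Abadi et al. 2016) protects training data by clipping per-sample gradients and adding Gaussian noise to their average. Any processing of the noisy averages preserves privacy, so it is natural to filter them. Zhang et al. (2024) use a linear low-pass filter. DP-PMLF (Xu et al. 2025) also averages the recent gradients of each sample before clipping.

Let $\Delta$ be the initial optimality gap and $V=d\sigma_{DP}^2$ the total noise variance. Xu et al. bound an average of the squared gradient norms by

$$
\mathcal O\Big(\frac{\Delta}{\eta T}+\frac{L\eta V}{\Gamma_{DP}}\Big)
$$

plus clipping and bias terms, some of which do not vanish as $T$ grows. The gain $\Gamma_{DP}$ is defined through the auto-correlation of the gradients along the run. The run itself depends on the filter, so the bound leaves open whether longer windows and higher-order filters can make the gain arbitrarily large.

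We answer this question for a constant step size and the mean squared gradient norm over the second half of training. Let $\ell\in[0,L]$ bound the negative curvature, and let $N=L\Delta T/V\ge1$. We make three contributions.

- **A lower bound.** For every nonnegative filter, per-sample momentum and step size, the worst-case error in high dimension is at least of order
$$L\Delta\big(N^{-3/5}+(\ell/L)^{1/6}N^{-1/2}\big).$$
This holds for clipping thresholds $C\ge\sqrt{L\Delta}$, on instances with no sampling noise and no clipping bias.
- **A matching filter.** With full batches, inactive clipping and $T\ge700N^{4/5}$, a first-order filter attains this bound up to an absolute constant. It needs no auto-correlation assumption and leaves no bias term. The optimal gain is of order $\min\{L\eta T,L/\ell\}^{1/3}$.
- **Further limits on convex losses in high dimension.** Without clipping and for $N\le T^{5/2}$, signed and time-varying mean-preserving filters cannot beat $N^{-3/5}$. For the last iterate, nonnegative filters cannot beat $N^{-1/2}$.

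## 2 Related Work

**DP Noise Reduction:** Zhang et al. (2024) and Xu et al. (2025) express the benefit of filtering through auto-correlation constants. DiSK (Zhang et al. 2025) uses a simplified Kalman filter and improves the DPSGD bound by a problem-dependent constant. Its two-point gradient queries lie outside the family studied here. Per-sample momentum comes from Xiao et al. (2023). Chen, Wu, and Hong (2020) and Koloskova, Hendrikx, and Stich (2023) give examples of persistent clipping bias, and Corollary 2 uses an example of this kind.

**Making Gradients Small:** SGD attains error $\mathcal O(L\Delta N^{-1/2})$ for large $T$ (Ghadimi and Lan 2013). Drori and Shamir (2020) show that this is tight for standard step sizes, even on convex quadratics with Gaussian noise. We borrow their use of high dimension to make the noise in one coordinate negligible.

Recursive regularization does better for a single returned point (Allen-Zhu 2018; Foster et al. 2019). In particular, Allen-Zhu saves a factor $L/\ell$ in the leading term of the iteration count. The saving we find for filters is the cube root of that factor.

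**Limits of Momentum:** Mohammadi, Razaviyayn, and Jovanović (2022) and Van Scoy and Lessard (2021) study speed against noise amplification on strongly convex problems. The lower bounds of the former concern two-step methods on quadratics. Wang et al. (2024) show that ordinary momentum tracks SGD at small learning rates. Vernimmen and Glineur (2026) use plateau and threshold-crossing Huber examples to bound the last iterate of noiseless, horizon-independent methods. Our convex walls are of the same type.

Our matching filter is quasi-hyperbolic momentum (Ma and Yarats 2019) with bias correction. Its analysis uses an averaged lower model, as in the estimate sequences of Nesterov (2004). To our knowledge, neither the rate $N^{-3/5}$ nor the gain $(L/\ell)^{1/3}$ was previously known for these methods, as an upper or a lower bound.

## 3 Preliminaries

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a^\pm=\max\{\pm a,0\}$. Throughout, $T$ is a multiple of 8.

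### Empirical Risk Minimization (ERM)

We minimize $f=\frac1n\sum_\xi f^{(\xi)}$ over $\mathbb R^d$, starting from a point $x_0$ with $f(x_0)-\inf f\le\Delta$.

**Assumption 1 ($L$-Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Bounded Negative Curvature).** $f+\frac\ell2\|\cdot\|^2$ is convex, where $0\le\ell\le L$.

**Assumption 3 (Bounded Gradient and Variance).** For all $x$ and $\xi$, we have $\|\nabla f^{(\xi)}(x)\|\le G$ and $\mathbb E_\xi\|\nabla f^{(\xi)}(x)-\nabla f(x)\|^2\le\sigma_{SGD}^2$.

The case $\ell=0$ is convexity. For $\ell=L$, Assumption 2 follows from Assumption 1, which gives the setting of Xu et al. An instance is *homogeneous* if all its samples have the same loss. Such an instance trivially satisfies their assumption of uncorrelated sampling noise. We do not prescribe auto-correlation constants for the gradients.

### The DP-PMLF Family

Fix momentum weights $\pi_0,\dots,\pi_{k-1}\ge0$ with sum one, and set $x_i=x_0$ for $i<0$. Xu et al. take $\pi_r\propto\beta^r$. Iteration $t$ draws a fresh uniform minibatch $\mathcal B_t$ of size $B$ and computes

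$$
v_t^{(\xi)}=\sum_{r<k}\pi_r\nabla f^{(\xi)}(x_{t-r}),\qquad
\bar v_t=\frac1B\sum_{\xi\in\mathcal B_t}\mathrm{clip}(v_t^{(\xi)},C)+w_t,
$$

$$
m_t=\sum_{r=0}^t\kappa_r\bar v_{t-r},\qquad c_t=\sum_{r=0}^t\kappa_r,\qquad x_{t+1}=x_t-\eta\,\frac{m_t}{c_t}. \tag{1}
$$

Here the $w_t\sim\mathcal N(0,\sigma_{DP}^2I_d)$ are independent, $(\kappa_r)$ is the impulse response of the filter, and $c_t$ is the bias correction. Every recursion $m_t=-\sum_ra_rm_{t-r}+\sum_rb_r\bar v_{t-r}$ started from zero has this form.

**Definition 1 (Nonnegative Filter).** A filter is *nonnegative* if $\kappa_0>0$ and $\kappa_r\ge0$ for all $r$.

The coefficients $a_r$ and $b_r$ may still be negative. The analysis of Xu et al. treats $m_t/c_t$ as a convex combination, and all eight filters in their experiments are nonnegative.

**Definition 2 (Error).** The error of a run is

$$
R=\frac2T\sum_{t=T/2}^{T-1}\mathbb E\|\nabla f(x_t)\|^2 .
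$$

The average over all $T$ iterates is at least $R/2$, so our lower bounds on $R$ apply to it too.

Replacing $f(x)$ by $f(x_0+\sqrt{\Delta/L}\,x)/\Delta$ turns $\eta$ into $L\eta$ and $\ell$ into $\ell/L$. It also divides $C$, $G$ and the noise scales by $\sqrt{L\Delta}$. In the constructions and proofs we therefore take $L=\Delta=1$ and $x_0=0$, so that $N=T/V$.

### Differential Privacy (DP)

The moments accountant (Abadi et al. 2016, Theorem 1) gives absolute constants $c_{DP}$ and $c_{DP}'$ such that the noisy averages are $(\epsilon,\delta)$-DP whenever $\epsilon<c_{DP}'(B/n)^2T$ and

$$
\sigma_{DP}=c_{DP}\,\frac{C\sqrt{T\log(1/\delta)}}{n\epsilon}. \tag{2}
$$

The filter is post-processing. Only Corollary 2 uses this calibration.

## 4 Motivation

This section explains the exponent informally.

**Reducing DP Noise.** Suppose the method needs $J$ iterations to react to a change of gradient in a direction of curvature $L$. It then averages about $J$ noise vectors and leaves a squared gradient of order $V/J$. DPSGD has $J\approx1/(L\eta)$. A gain $\Gamma$ therefore requires the slower reaction time $J\approx\Gamma/(L\eta)$.

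**The Cost of Reacting Slowly.** On a slope of size $s$, the iterate moves by $\eta s$ per step. If the slope ends in a wall of curvature $L$, the iterate overshoots by $\eta sJ$. It then sees a gradient of size $\Gamma s$ for about $J$ steps, which adds $\Gamma^3s^2/(L\eta)$ to the sum of squared gradients. This fits within the usual budget $\Delta/\eta$ only if

$$\Gamma^3\lesssim L\Delta/s^2 .$$

A convex loss can maintain $s^2\approx\Delta/(\eta T)$ until late in training, which gives $\Gamma^3\lesssim L\eta T$. Negative curvature allows a late cliff with $s^2\approx\ell\Delta$, which gives $\Gamma^3\lesssim L/\ell$.

## 5 Our Proposed Constructions

**The Bowl:** This is the convex Huber loss with $\nabla f(x)=x/\max\{1,\|x\|\}$. It exposes filters that react quickly.

**The Walls:** These losses expose filters that react slowly. They depend only on the first coordinate, which we also call $x$. Put

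$$
s=\frac1{2\sqrt{1+\eta T}},\qquad D=\eta sT .
$$

Then $sD\le1/4$, and $sD\ge1/8$ if $\eta T\ge1$. A *profile* $\varphi$ describes the downhill force before the wall. We use two profiles, each with a final value $S$ and a target interval $[X,X+\Lambda)$.

- The *flat profile* is $\varphi\equiv s$, with $S=s$, $X=0.7D$ and $\Lambda=0.08D$.
- The *cliff profile* has $S=\sqrt\ell/16$ and $\Lambda=1/\sqrt\ell$, and is used only when $s\le S$. It equals $s$ up to $0.7D$, rises with slope $\ell$ until $X=0.7D+(S-s)/\ell$, and then equals $S$.

The loss with a wall at $W$ is defined by

$$
-f_W'(x)=\max\{\varphi(x)-(x-W)^+,\,-1\}. \tag{3}
$$

We allow $W\in[0,D]$ for the flat profile and $W\in[X,X+\Lambda]$ for the cliff. In both cases $|f_W'|\le1$, and $f_W''\in[-\ell,1]$ almost everywhere. The flat walls are convex.

The minimizer is $W+S$. The initial gap is at most $sD+s^2/2<1$ for a flat wall, and at most $sD+S(S/\ell+\Lambda)+S^2/2<1$ for a cliff. Clipping is inactive on all these losses when $C\ge1$.

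The *free run* is the run with derivative $-\varphi$ and no wall. We couple it to the runs on $f_W$ by using the same noise.

**The Matching Filter:** For $\gamma,p\in(0,1)$, take

$$
m_t=(1-p)m_{t-1}+\gamma\bar v_t+(p-\gamma)\bar v_{t-1}. \tag{4}
$$

Its impulse response is $\kappa_0=\gamma$ and $\kappa_r=(1-\gamma)p(1-p)^{r-1}$ for $r\ge1$, so it is nonnegative. The filter that Xu et al. use on CIFAR has this form, with $\gamma=0.15$ and $p=0.1$. Our tuning takes $p$ much smaller than $\gamma$.

## 6 Theoretical Analysis

For a nonnegative filter, unrolling (1) gives

$$
x_t=-\sum_{i<t}h_{t,i}\bar v_i,\qquad h_{t,i}=\eta\sum_{j=i}^{t-1}\frac{\kappa_{j-i}}{c_j}.
$$

The weights $h_{t,i}$ are nonnegative and nondecreasing in $t$. Define the *reaction* over $J$ steps from time $\tau$ by

$$
A(\tau,J)=\sum_{i=\tau}^{\tau+J-1}h_{\tau+J,i}=\eta\sum_{j=0}^{J-1}\frac{c_j}{c_{\tau+j}} .
$$

It is nondecreasing in $J$ and nonincreasing in $\tau$, and $A(\tau,0)=0$. The next two lemmas assume a nonnegative filter, a homogeneous instance and $C\ge1$.

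**Lemma 1 (Fast Filters Pass Noise).** *Let $c_*=288^{-2}$ and $1\le J\le t$. If $A(t-J,J)>1/4$, then on the bowl, in every dimension,*

$$\mathbb E\|\nabla f(x_t)\|^2\ge c_*\min\{V/J,1\}.$$

**Lemma 2 (Slow Filters Overshoot).** *Suppose the free run $(x_t)$ is increasing and first exceeds $W$ at time $\tau$. If $A(\tau,j)\le1/4$, then the run $(x_t^W)$ on $f_W$ satisfies*

$$x^W_{\tau+j}-W\ge\tfrac34(x_{\tau+j}-W).$$

The appendix contains full proofs of both lemmas and of Theorems 1–3.

### Convergence Analysis

**Theorem 1 (Lower Bound).** *Fix any step size, batch size, per-sample momentum and nonnegative filter. Suppose that $C\ge\sqrt{L\Delta}$ and*

$$
d\ \ge\ 800\,(1+L\eta T)\log(4T)\,\frac{V}{L\Delta}. \tag{5}
$$

*Then some homogeneous instance satisfying Assumptions 1–3 with $G=\sqrt{L\Delta}$ has*

$$
R\ \gtrsim\ L\Delta\,\min\Big\{1,\ N^{-3/5}+(\ell/L)^{1/6}N^{-1/2}\Big\}.
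$$

*Proof Sketch.* By Lemma 1, a small error on the bowl forces a slow reaction late in training. A small error on a slope forces the iterate to cross it quickly. We place a wall at a random point of the slope and apply Lemma 2. The two profiles give the two terms. $\square$

Condition (5) says that the per-coordinate variance $\sigma_{DP}^2$ is below the optimization term $\Delta/(\eta T)$, up to a logarithm. The total variance $V$ may be much larger.

**Theorem 2 (Matching Upper Bound).** *Under Assumptions 1–3, let $k=1$ and $C\ge G$. Suppose that*

$$
0<\gamma\le\frac12,\qquad L\eta\le\frac\gamma8,\qquad \gamma^3\ge\max\Big\{\frac{\ell}{8L},\frac5{L\eta T}\Big\}.
$$

*Then the filter (4) with $p=L\eta\gamma^2$ satisfies, in every dimension,*

$$
R\ \lesssim\ \frac{\Delta}{\eta T}+\gamma L\eta\Big(V+\frac{\sigma_{SGD}^2}{B}\Big).
$$

*Proof Sketch.* An energy argument shows that the long-run average of the gradients is small. A second potential measures the gap between $f$ and an average of its past tangent planes. It transfers the bound from the averaged gradient to the current one. The condition on $\gamma^3$ controls both the effect of negative curvature and the starting value of this potential. $\square$

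**Corollary 1 (Cube-Root Law).** *Consider nonnegative filters with $B=n$ and $C\ge G\ge\sqrt{L\Delta}$. Put $\Gamma^*=\min\{L\eta T,L/\ell\}^{1/3}$.*

*(a) Let $L\eta T$ exceed a large enough absolute constant. If the guarantee*

$$R\lesssim\frac{\Delta}{\eta T}+\frac{L\eta V}{\Gamma}$$

*holds for all $d$, all $\sigma_{DP}$ and all instances satisfying Assumptions 1–3, then $\Gamma\lesssim\Gamma^*$. If $L\eta\le T^{-1/4}/4$, the filter (4) achieves this guarantee with $\Gamma=\Gamma^*$.*

*(b) Fix $V$ with $N\ge1$ and $T\ge700N^{4/5}$. Minimized over the step size, momentum and filter, the worst-case error over all dimensions and instances is*

$$\Theta\Big(L\Delta\big(N^{-3/5}+(\ell/L)^{1/6}N^{-1/2}\big)\Big).$$

*Proof.* (a) Put $\Gamma'=\min\{\Gamma,(\eta T)^2\}$, and choose $V$ so that $N=(\eta T)^2/\Gamma'\ge1$. The guarantee then gives $R\lesssim1/(\eta T)$. Comparing with Theorem 1 yields $\Gamma'\lesssim\Gamma^*$. For large $\eta T$ this forces $\Gamma'=\Gamma$. For achievability, apply Theorem 2 with $\gamma=\frac12\max\{\ell,40/(\eta T)\}^{1/3}$.

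(b) Theorem 1 gives the lower bound. For the upper bound, take $\gamma=\frac12\max\{\ell^{1/3},N^{-1/5}\}$ and $\eta T=30\sqrt{N/\gamma}$. Then $\gamma^3\eta T\ge30\cdot2^{-5/2}>5$ and $8\eta T/\gamma\le700N^{4/5}\le T$. Theorem 2 gives $R\lesssim\sqrt{\gamma/N}$. $\square$

**Remark.** The optimum is attained with $k=1$, so per-sample momentum cannot improve the order of the worst-case error. Theorem 1 is consistent with the bound of Xu et al., which contains additional non-vanishing terms.

The next result treats more general filters. It also treats the last iterate, which is the point that DP-PMLF returns.

**Theorem 3 (Signed Filters and the Last Iterate).** *Fix $V$ with $N\ge1$, and fix all hyper-parameters. The following hold for all sufficiently large $d$, where the threshold may depend on these choices.*

*(a) Let $C=\infty$ and $N\le T^{5/2}$. Replace $m_t/c_t$ by $\sum_{i\le t}\kappa_{t,i}\bar v_i$, for any real weights with $\sum_{i\le t}\kappa_{t,i}=1$. Then some convex, $L$-smooth, homogeneous instance, possibly with unbounded gradient, has $R\gtrsim L\Delta N^{-3/5}$.*

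*(b) Let $C\ge\sqrt{L\Delta}$ and let the filter be nonnegative. Then some convex homogeneous instance satisfying Assumptions 1–3 with $G=\sqrt{L\Delta}$ has $\mathbb E\|\nabla f(x_T)\|^2\gtrsim L\Delta N^{-1/2}$.*

### Privacy Analysis

Under (2), lowering the clipping threshold lowers the noise. The lower bound survives this choice as well.

**Corollary 2 (Privacy-Utility Trade-off).** *Use the calibration (2). Let $n$ be even, $G\ge2\sqrt{L\Delta}$, and*

$$
\alpha=\frac{c_{DP}\,G\sqrt{d\log(1/\delta)}}{n\epsilon\sqrt{L\Delta}}\le1 .
$$

*For every choice of hyper-parameters, including $C$, that has a nonnegative filter and satisfies (5), some instance satisfying Assumptions 1–3 with $\sigma_{SGD}=G$ has*

$$R\gtrsim L\Delta\big(\alpha^{6/5}+(\ell/L)^{1/6}\alpha\big).$$

*With $C=G$, $B=n$ and $T$ large enough, the filter (4) attains this order on every such instance.*

*Proof.* We have $N=G^2/(C\alpha)^2$. The tuning in Corollary 1(b) gives the upper bound. Theorem 1 gives the lower bound when $C\ge G/2$.

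Suppose $C<G/2$, and let the losses depend only on the first coordinate. Give half of the samples the derivative $G/2$, and the other half the derivative $-G/2-\min\{(1-x)^+,1\}$. The average loss is convex and $1$-smooth, has gap $1/4$, and has derivative $-1/2$ for $x\le0$.

Whatever the iterates are, the clipped momenta of the two groups equal $C$ and $-C$. Hence $x_t$ is symmetrically distributed, and $R\ge1/8$. $\square$

## 7 Conclusion and Future Work

In constant-step DPSGD, the best worst-case gain of a nonnegative filter is of order $\min\{L\eta T,L/\ell\}^{1/3}$ in the regime of Corollary 1. A first-order filter attains it, so higher orders and per-sample momentum can improve only the constant.

Our lower bounds concern expected squared gradients at the iterates, in high dimension. They do not cover selecting the best iterate, averaging models, or changing the step size during training. We leave open whether signed filters can exceed $(L/\ell)^{1/3}$, and whether some filter attains our upper bound for the average over all $T$ iterates.

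## Appendix A: Proof of Lemma 1

Let $\tau<t$ be the largest index with $\sum_{i=\tau}^{t-1}h_{t,i}>1/4$. By hypothesis, $t-\tau\le J$. Run a second copy $x'$ that shares the noise before time $\tau$ and uses independent noise from time $\tau$ on.

The difference $y_j=x_j-x_j'$ vanishes for $j\le\tau$, so the momenta satisfy $v_\tau=v_\tau'$. For $\tau<j\le t$,

$$
y_j=-Z_j-\sum_{\tau<i<j}h_{j,i}(v_i-v_i'),\qquad Z_j=\sum_{\tau\le i<j}h_{j,i}(w_i-w_i').
$$

The maximality of $\tau$ and the monotonicity of $h$ give $\sum_{\tau<i<j}h_{j,i}\le1/4$.

Write $|Y|_r=(\mathbb E\|Y\|^r)^{1/r}$ and $z=|Z_t|_2$. By Cauchy–Schwarz,

$$z^2=2V\sum_{i=\tau}^{t-1}h_{t,i}^2\ge\frac V{8J}.$$

Each $Z_j$ is a centered isotropic Gaussian with $|Z_j|_2\le z$, so $|Z_j|_4\le3^{1/4}z$.

The gradient is $1$-Lipschitz and the momentum is a convex combination. Hence $|v_i-v_i'|_r\le\max_{j\le t}|y_j|_r$, and Minkowski's inequality gives $\max_{j\le t}|y_j|_r\le\frac43\max_{j\le t}|Z_j|_r$. It follows that

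$$|y_t|_2\ge z-\tfrac14\cdot\tfrac43z=\tfrac23z,\qquad |y_t|_4\le2z .$$

The Paley–Zygmund inequality applied to $\|y_t\|^2$ yields

$$\Pr(\|y_t\|\ge z/3)\ge\frac9{16}\cdot\frac{(2/3)^4}{2^4}=\frac1{144}.$$

The two copies have the same law, so $\Pr(\|x_t\|\ge z/6)\ge1/288$. The claim follows because $\|\nabla f(x)\|=\min\{\|x\|,1\}$ and $z^2/36\ge V/(288J)$. $\square$

## Appendix B: Proof of Lemma 2

The two runs agree up to and including time $\tau$. Put $r_i=x_{\tau+i}-W$ and $y_i=x^W_{\tau+i}-W$. We show by induction that $\frac34r_i\le y_i\le r_i$ for $0\le i\le j$. The case $i=0$ holds with $y_0=r_0$.

Assume the claim for all $i'<i$. At time $\tau+i'$ both runs lie to the right of $W$, where $\varphi=S$. By (3), the free force exceeds the force on $f_W$ by $\min\{y_{i'},S+1\}\in[0,r_i]$. Before time $\tau$ the forces are equal.

Per-sample momentum takes convex combinations. The averaged forces therefore differ by an amount in $[0,r_i]$ at times $\tau,\dots,\tau+i-1$, and by zero earlier. Hence

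$$0\le r_i-y_i\le A(\tau,i)\,r_i\le r_i/4 . \qquad\square$$

## Appendix C: Proof of Theorem 1

Let $\mathcal E\in(0,1]$ be the supremum of $R$ over the instances in the theorem. We may assume $\mathcal E<c_*/4$. Put

$$
J=\min\Big\{\Big\lceil\frac{c_*V}{4\mathcal E}\Big\rceil,\frac T8\Big\},\qquad \Gamma=\frac{J}{\mathcal ET}.
$$

We will show that $\mathcal E\Gamma^3\lesssim1$ and $\ell\Gamma^3\lesssim1$.

*Step 1: The Filter Is Slow.* We claim that

$$A(\tau,J-1)\le1/4\quad\text{for all }\tau\ge5T/8. \tag{6}$$

This is trivial for $J=1$. If it fails for $J>1$, monotonicity gives $A(t-J+1,J-1)>1/4$ for every $t\in[T/2,5T/8)$. By Lemma 1, the bowl then has

$$R\ge\frac{c_*}4\min\Big\{\frac V{J-1},1\Big\}>\mathcal E,$$

which is a contradiction.

*Step 2: Timing of the Free Run.* Let $\Omega$ be the event that the first coordinate of $w_t$ has absolute value at most $s/10$ for all $t<T$. Condition (5) gives $\sigma_{DP}^2\le s^2/(200\log(4T))$. The Gaussian tail bound and a union bound give $\Pr(\Omega)\ge1/2$.

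On $\Omega$, each increment of the free run is at least $0.9\eta s$. It is at most $1.1\eta s$ as long as the run has stayed below $0.7D$. Thus the free run is increasing, and

$$x_{5T/8}<0.7D,\qquad x_{7T/8}>0.78D. \tag{7}$$

Take the flat wall at $W=0.7D$. On $\Omega$, its gradient has norm $s$ throughout $[T/2,5T/8)$. Therefore

$$s^2\le8\mathcal E. \tag{8}$$

In particular $\eta T\ge1$, so $D\ge1/(8s)$.

*Step 3: A Random Wall.* Take either profile and suppose $X+\Lambda\le0.78D$. Let $\nu$ be the number of free iterates in $(X,X+\Lambda)$. Suppose that the event $\Omega'=\Omega\cap\{\nu\le\bar\nu\}$ has probability at least $1/4$ for some number $\bar\nu$. Put

$$\rho=\frac{\Lambda}{2+4\bar\nu/J}.$$

We claim that

$$\rho<4S\qquad\text{or}\qquad\Gamma\min\{\rho^2,1\}\le32. \tag{9}$$

Assume $\rho\ge4S$ and fix a noise sequence in $\Omega'$. Let $t_0$ be the last time with $x_{t_0}\le X$. Put $m=\lceil J/2\rceil$ and $t_i=t_0+im$. The intervals $[x_{t_{i-1}},x_{t_i})$ for $1\le i\le\lfloor\nu/m\rfloor+1$ cover $[X,X+\Lambda)$. By (7), all these times are below $T$.

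Remove the last $\rho$ units of each interval. This removes length at most $(2\bar\nu/J+1)\rho=\Lambda/2$.

Let $W\in[X,X+\Lambda)$ be a remaining point of the $i$-th interval, and let $\tau$ be the first time the free run exceeds $W$. Then $5T/8<\tau\le7T/8$ and $\tau+m-1\ge t_i$. Hence $x_{\tau+j}-W\ge\rho$ for $j\ge m-1$. By (6) and Lemma 2, for $m-1\le j\le J-1$,

$$f_W'(x^W_{\tau+j})\ge\min\{\tfrac34\rho-S,1\}\ge\min\{\rho/2,1\}.$$

There are at least $J/2$ such times, and all lie in $[T/2,T)$. Averaging over the noise and an independent uniform $W\in[X,X+\Lambda)$ gives

$$
\mathcal E\ge\frac14\cdot\frac12\cdot\frac2T\cdot\frac J2\cdot\frac{\min\{\rho^2,1\}}4 .
$$

This proves (9).

*Step 4: The Flat Profile.* We may take $\bar\nu=T$. Since $D\ge1/(8s)$ and $J\le T/8$,

$$\rho\ge\frac{J}{500\,sT}=\frac{\Gamma\mathcal E}{500\,s}.$$

By (8), $\rho/S\gtrsim\Gamma$ and $\rho^2\gtrsim\Gamma^2\mathcal E$. Thus (9) gives $\Gamma\lesssim1$ or $\mathcal E\Gamma^3\lesssim1$. Since $\mathcal E\le1$, the second conclusion holds in both cases.

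*Step 5: The Cliff Profile.* If $\ell<10^5\mathcal E$, Step 4 already gives $\ell\Gamma^3\lesssim1$. Otherwise (8) gives $s\le0.009\sqrt\ell$. Then $s\le S$ and

$$\frac S\ell+\Lambda=\frac{17}{16\sqrt\ell}\le\frac{0.01}s\le0.08D,$$

so $X+\Lambda\le0.78D$.

Consider the wall at $W=X+\Lambda$. On $\Omega$, its run contains the $\nu$ free iterates in $(X,X+\Lambda)$. Each has gradient norm $S$ and occurs at a time in $[T/2,T)$. Hence $(2S^2/T)\,\mathbb E[\nu\mathbf 1_\Omega]\le\mathcal E$.

By Markov's inequality, Step 3 applies with $\bar\nu=2\mathcal ET/S^2$, which gives

$$\rho=\frac{\sqrt\ell}{2\ell+2048/\Gamma}.$$

If $\Gamma<1024$, then $\ell\Gamma^3\lesssim1$ directly. Otherwise $\rho\ge\sqrt\ell/4=4S$ and $\min\{\rho^2,1\}\gtrsim\min\{\ell\Gamma^2,1\}$. Now (9) gives $\min\{\ell\Gamma^3,\Gamma\}\lesssim1$. Since $\ell\le1$, we again obtain $\ell\Gamma^3\lesssim1$.

*Step 6: Final Bound.* If $J=T/8$, then $\Gamma=1/(8\mathcal E)$, and Step 4 gives $\mathcal E\gtrsim1$. Otherwise $\Gamma\gtrsim1/(\mathcal E^2N)$. Steps 4 and 5 then give $\mathcal E^5\gtrsim N^{-3}$ and $\mathcal E^6\gtrsim\ell N^{-3}$. Some instance has $R\ge\mathcal E/2$, which completes the proof. $\square$

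## Appendix D: Proof of Theorem 2

Assume $\inf f=0$, and write $V$ for $V+\sigma_{SGD}^2/B$ in this proof. Let $g_t=\nabla f(x_t)$, and let $\mathbb E_t$ condition on the history before iteration $t$. Clipping is inactive, so $\bar v_t=g_t+\zeta_t$ with $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\|\zeta_t\|^2\le V$.

The filter (4) can be written as

$$
m_t=\gamma\bar v_t+(1-\gamma)u_t,\qquad u_{t+1}=u_t+p(\bar v_t-u_t),\qquad u_0=0 .
$$

Its bias correction is $c_t=1-(1-\gamma)(1-p)^t$. Put $\eta_t=\eta/c_t$ and $e_t=x_{t+1}-x_t=-\eta_tm_t$. The sequence $\eta_t$ is nonincreasing, and the hypotheses give

$$\eta\le\eta_t\le\tfrac18,\qquad p=\eta\gamma^2\le\tfrac\gamma{32},\qquad pT\ge\tfrac5\gamma\ge10 .$$

We use two elementary estimates:

$$\mathbb E_t\|m_t\|^2\le2\gamma^2\|g_t\|^2+2\|u_t\|^2+\gamma^2V, \tag{10}$$

$$\frac{\mathbb E_t\|u_{t+1}\|^2-\|u_t\|^2}{2p}\le\langle u_t,g_t-u_t\rangle+p\Big(\|g_t\|^2+\|u_t\|^2+\frac V2\Big). \tag{11}$$

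Finally, put

$$U=\frac1\eta+pVT,\qquad P=\eta\gamma U+\eta^2\gamma^2VT .$$

Note that $P\le2\eta U$.

*Step 1: The Averaged Gradient Is Small.* Let $F_t=f(x_t)+\frac{(1-\gamma)\eta_t}{2p}\|u_t\|^2$. Combine the descent lemma with (10), (11) and $\eta_{t+1}\le\eta_t$. The terms in $\langle g_t,u_t\rangle$ cancel, and $p\le\eta_t\gamma^2$, so

$$
\begin{aligned}
\mathbb E_tF_{t+1}-F_t
&\le-\eta_t(\gamma-\eta_t\gamma^2-p)\|g_t\|^2-\eta_t(1-\gamma-\eta_t-p)\|u_t\|^2+\eta_t^2\gamma^2V\\
&\le-\tfrac{\eta\gamma}2\|g_t\|^2-\tfrac\eta4\|u_t\|^2+\eta_t^2\gamma^2V .
\end{aligned}
$$

Since $c_t\ge\gamma+\frac14\min\{pt,1\}$, we have

$$\sum_{t<T}c_t^{-2}\le\frac1{\gamma^2}+\frac4{p\gamma}+16T\le17T.$$

Summing from $F_0\le1$ gives

$$
\max_{t\le T}\mathbb EF_t\lesssim\eta U,\qquad\sum_{t<T}\mathbb E\big(\gamma\|g_t\|^2+\|u_t\|^2\big)\lesssim U. \tag{12}
$$

*Step 2: An Averaged Tangent Model.* Put $t_0=T/4$ and $q=p/2$. For $t\ge t_0$ we have $c_t\ge1-e^{-5/2}>0.9$. Define affine functions by $M_{t_0}\equiv0$ and

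$$M_{t+1}(x)=(1-q)M_t(x)+q\big(f(x_t)+\langle g_t,x-x_t\rangle\big).$$

Let $\mu_t=\nabla M_t$, so that $\mu_{t+1}=\mu_t+q(g_t-\mu_t)$. Put $\Psi_t=f(x_t)-M_t(x_t)$ and $z_t=u_t-2\mu_t$. Then

$$z_{t+1}=z_t+p(\mu_t-u_t+\zeta_t)=(1-q)z_t-qu_t+p\zeta_t. \tag{13}$$

By convexity of the squared norm,

$$\mathbb E\|z_{t+1}\|^2\le(1-q)\mathbb E\|z_t\|^2+q\mathbb E\|u_t\|^2+p^2V.$$

The bound on $F_{t_0}$ in (12) gives $\mathbb E\|z_{t_0}\|^2=\mathbb E\|u_{t_0}\|^2\lesssim pU$. Summing, and using $\mu_t=(u_t-z_t)/2$, we obtain

$$\sum_{t=t_0}^{T-1}\mathbb E\big(\|u_t\|^2+\|z_t\|^2+\|\mu_t\|^2\big)\lesssim U. \tag{14}$$

*Step 3: The Cost of Negative Curvature.* Assumption 2 and $f\ge0$ give

$$\Psi_t^-\le\frac\ell2\sum_{j=1}^{t-t_0}q(1-q)^{j-1}\|x_t-x_{t-j}\|^2 .$$

Write $e_i=\bar e_i-\eta_i\gamma\zeta_i$, where $\bar e_i=\mathbb E_ie_i$. For $i\ge t_0$ we have $\eta_i\le2\eta$, so (12) gives $\sum_{i=t_0}^{T-1}\mathbb E\|\bar e_i\|^2\lesssim\eta^2U$. The $\zeta_i$ are martingale differences, so for $t-j\ge t_0$,

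$$\mathbb E\|x_t-x_{t-j}\|^2\le2j\sum_{i=t-j}^{t-1}\mathbb E\|\bar e_i\|^2+8j\eta^2\gamma^2V .$$

When we sum over $t$, each index $i$ lies in at most $j$ windows of length $j$. The weights $q(1-q)^{j-1}$ have first moment $1/q$ and second moment at most $2/q^2$. Using also $1/p\le T$, we get

$$
\mathbb E\Psi_T^-+p\sum_{t=t_0}^T\mathbb E\Psi_t^-\lesssim\frac{\ell\eta^2U}p+\ell\eta^2\gamma^2VT\lesssim P. \tag{15}
$$

The last step uses $\ell\eta/p=\ell/\gamma^2\le8\gamma$ and $\ell\le1$.

*Step 4: The Second Potential.* We have $f(x_t)-M_{t+1}(x_t)=(1-q)\Psi_t$ and $g_t-\mu_{t+1}=(1-q)(g_t-\mu_t)$. Smoothness therefore gives

$$\Psi_{t+1}\le(1-q)\big(\Psi_t+\langle g_t-\mu_t,e_t\rangle\big)+\tfrac12\|e_t\|^2 .$$

Write $c_t/(1-q)=c_{t+1}+\theta_t$. Since $0.9\le c_t\le1$,

$$\theta_t=\frac{qc_t}{1-q}-p(1-c_t)\in[p/3,\,p].$$

Multiplying the bound on $\Psi_{t+1}$ by $c_t/(1-q)$ yields

$$
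(c_{t+1}+\theta_t)\,\mathbb E_t\Psi_{t+1}\le c_t\Psi_t-\eta\langle g_t-\mu_t,\gamma g_t+(1-\gamma)u_t\rangle+\eta^2\mathbb E_t\|m_t\|^2. \tag{16}
$$

From (13) we also have

$$
\frac{\mathbb E_t\|z_{t+1}\|^2-\|z_t\|^2}{2p}\le\langle z_t,\mu_t-u_t\rangle+\frac p2\big(\|\mu_t-u_t\|^2+V\big). \tag{17}
$$

Define

$$\Phi_t=c_t\Psi_t+\frac{(1-\gamma)\eta}{2p}\big(\|u_t\|^2+\|z_t\|^2\big).$$

Add $(1-\gamma)\eta$ times (11) and (17) to (16). The inner products with coefficient $(1-\gamma)\eta$ combine through the identity

$$-\langle g-\mu,u\rangle+\langle u,g-u\rangle+\langle u-2\mu,\mu-u\rangle=-2\|\mu-u\|^2 .$$

This absorbs the term $\frac p2\|\mu_t-u_t\|^2$ in (17). The remaining inner product satisfies

$$-\eta\gamma\langle g_t-\mu_t,g_t\rangle\le\frac{\eta\gamma}2\big(\|\mu_t\|^2-\|g_t\|^2\big).$$

By (10) and $p=\eta\gamma^2$, all other terms sum to at most $3\eta^2\gamma^2\|g_t\|^2+3\eta^2\|u_t\|^2+2\eta^2\gamma^2V$. Since $\eta\le\gamma/8$, we conclude that

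$$
\mathbb E_t[\Phi_{t+1}+\theta_t\Psi_{t+1}]\le\Phi_t-\frac{\eta\gamma}4\|g_t\|^2+\eta\gamma\big(\|u_t\|^2+\|\mu_t\|^2\big)+2\eta^2\gamma^2V .
$$

*Step 5: Final Convergence Bound.* Sum the last inequality from any $\tau\ge t_0$ to $T-1$. Using (14), (15) and $-\Phi_T\le\Psi_T^-$, we obtain

$$
\frac{\eta\gamma}4\sum_{t=\tau}^{T-1}\mathbb E\|g_t\|^2+\frac p3\sum_{t=\tau+1}^T\mathbb E\Psi_t^+\le\mathbb E\Phi_\tau+\mathcal O(P). \tag{18}
$$

First take $\tau=t_0$. Since $\Phi_{t_0}\le2F_{t_0}$, (12) and (18) give $\sum_{t>t_0}\mathbb E\Psi_t^+\lesssim\eta U/p$. Together with (14), this shows that some deterministic $\tau\in(T/4,T/2]$ has

$$\mathbb E\Phi_\tau\lesssim\frac{\eta U}{pT}\le\frac{\eta\gamma U}5\le P .$$

Applying (18) with this $\tau$ gives

$$R\lesssim\frac P{\eta\gamma T}\lesssim\frac1{\eta T}+\eta\gamma V. \qquad\square$$

## Appendix E: Proof of Theorem 3

Suppose a loss depends only on the first coordinate. The noise in that coordinate is $\sqrt{V/d}$ times a standard Gaussian sequence, and the iterates are continuous in it. By Fatou's lemma, the error for large $d$ is at least half the noiseless error. Each part below uses finitely many such losses, so we may analyze them without noise.

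**Part (a).** For $0\le\tau<T$, consider the convex loss with derivative $-s+(x-\eta s\tau)^+$. Its gap is below one. Let $\mathcal E$ be the largest of the noiseless errors on these losses and the noisy error on $\|x\|^2/2$. We show that $\mathcal E\gtrsim N^{-3/5}$.

*Step 1: A Block That Passes Little Noise.* View sequences as vectors indexed by $0,\dots,T-1$. Then $x=-H\bar v$, where $H$ is strictly lower triangular and its row $t$ sums to $\eta t$. On sequences that vanish at time zero, momentum acts as a lower triangular Toeplitz matrix $\Pi$ of operator norm at most one. Put

$$K=-(I+H\Pi)^{-1}H,\qquad\text{so that}\qquad(I+H\Pi)^{-1}=I+K\Pi .$$

On the quadratic loss, $x=Kw$. Its error is $\frac{2V}T\sum_{t\ge T/2}\|K_t\|^2$ in every dimension, where $K_t$ is row $t$ of $K$. Hence $\sum_{t\ge T/2}\|K_t\|^2\le\mathcal EN/2$.

Let $Q=\lceil8\mathcal EN\rceil$. If $Q>T/4$, then $\mathcal E\ge T/(32N)\ge N^{-3/5}/32$ and we are done. Otherwise put $J=\lfloor T/(4Q)\rfloor\ge T/(8Q)$. Among $Q$ disjoint blocks of length $J$ in $[3T/4,T)$, some block $\{\tau+1,\dots,\tau+J\}$ has $\sum_t\|K_t\|^2\le1/16$.

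*Step 2: A Wall at That Block.* Run without noise on the loss indexed by this $\tau$. Then $x_t=\eta st$ for $t\le\tau$, so $\mathcal E\ge s^2/2$.

Put $r_t=\eta s(t-\tau)^+$. Put $y_t=x_t-\eta s\tau$ for $t>\tau$, and $y_t=0$ otherwise. The gradient at time $t$ is $y_t^+-s$, so $y=r-H\Pi y^+$. Substituting $y^+=y+y^-$ gives

$$y-r=K\Pi(r+y^-).$$

Take Euclidean norms over the block. The sequences vanish before the block and the matrices are lower triangular. Also $y^-\le|y-r|$ entrywise. Therefore

$$\|y-r\|\le\tfrac14\big(\|r\|+\|y-r\|\big).$$

It follows that $\|y^+-r\|\le\|y-r\|\le\|r\|/3$, and so $\|y^+\|\ge\frac23\|r\|\ge\eta sJ^{3/2}/3$. Thus

$$\mathcal E\ge\frac{2s^2J}T\big((\eta J/3-1)^+\big)^2 .$$

If $\eta J\le6$, then $\mathcal E\ge s^2/2\gtrsim J/T$. Otherwise $\eta s^2\ge1/(8T)$, and multiplying the last display by $\mathcal E\ge s^2/2$ gives $\mathcal E^2\gtrsim(J/T)^3$. In both cases $\mathcal E^2\gtrsim Q^{-3}$. Since $Q\le1+8\mathcal EN$ and $N\ge1$, we obtain $\mathcal E\gtrsim N^{-3/5}$.

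**Part (b).** Put $J=\lceil T/\sqrt N\rceil$. If $A(T-J+1,J-1)>1/4$, then Lemma 1 gives $\mathbb E\|\nabla f(x_T)\|^2\ge c_*N^{-1/2}$ on the bowl.

Otherwise use the flat profile without noise, whose free run is $x_t=\eta st$. If $\eta J\le4$, the wall at $W=D$ gives a final squared gradient of $s^2\ge J/(20T)$.

If $\eta J>4$, place the wall at $W=\eta s(T-J)$. By Lemma 2, the final gradient is at least

$$\min\{\tfrac34\eta sJ-s,\,1\}\ge\min\{\eta sJ/2,\,1\}.$$

Since $\eta s^2\ge1/(8T)$, its square is at least $J/(8T)$. Both cases give the claim because $J/T\ge N^{-1/2}$. $\square$
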